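\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm}

\newcommand{\argmax}{\mathop{\rm argmax}}
\def\Ab{{\bm A}}
\def\Bb{{\bm B}}
\def\Db{{\bm D}}
\def\Gb{{\bm G}}
\def\Hb{{\bm H}}
\def\Ib{{\bm I}}
\def\Kb{{\bm K}}
\def\Mb{{\bm M}}
\def\Nb{{\bm N}}
\def\Rb{{\bm R}}
\def\Ub{{\bm U}}
\def\Vb{{\bm V}}
\def\Wb{{\bm W}}
\def\etab{{\bm \eta}}
\def\zetab{{\bm \zeta}}
\def\Deltab{{\bm \Delta}}
\def\Sigmab{{\bm \Sigma}}
\def\Omegab{{\bm \Omega}}
\def\Pib{{\bm \Pi}}
\def\0{{\bm 0}}
\def\vec{{\rm vec}}
\def\rank{{\rm rank}}
\renewcommand{\hat}{\widehat}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title{A linear-equation based proof of asymptotic normality for
low-rank matrix-covariate regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression on a matrix-covariate is often made parsimonious by
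writing the coefficient matrix as a product of two low-rank factors.
Hung and Jou showed that the penalized maximum likelihood estimator
of this product is asymptotically normal, although the factors are
not identifiable. Results of this kind are usually obtained from
local coordinates or from the general theory of constrained
estimation. We give a short proof that needs neither. The estimation
error is annihilated by a pair of projections, one formed from the
true matrix and the other from its estimate. Adding this identity to
the likelihood equation gives a square linear equation for the error,
valid at every sample size, and the theorem follows from consistency
and Slutsky's theorem. The proof covers the normal and logistic
models and data-dependent penalties, and asks of the covariates only
finite second moments and identifiability of the coefficients.
\end{abstract}

\section{Introduction}\label{sec.intro}

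A covariate takes the form of a matrix when, for instance, a signal
is recorded on several channels over time, or when all products of
two sets of genetic markers enter a regression. Consider a response
$Y$, a $p\times q$ covariate $\Mb$, and further covariates
$Z\in\mathbb{R}^m$. The rank-$r$ generalized linear model (GLM) takes
$Y$, given $(Z,\Mb)$, to be normal with variance $\sigma^2>0$ or
Bernoulli, with
\begin{equation}\label{model}
g\{E(Y|Z,\Mb)\}=\gamma+\xi^TZ+\vec(\etab)^T\vec(\Mb),\quad
\etab=\Ab\Bb^T,\quad \rank(\etab)=r.
\end{equation}
Here $g$ is the identity or the logit link, respectively,
$\Ab\in\mathbb{R}^{p\times r}$, $\Bb\in\mathbb{R}^{q\times r}$, and
$r\le\min\{p,q\}$. Hung and Jou (2019) fit (\ref{model}) by penalized
likelihood with no constraint on $(\Ab,\Bb)$. Their main theorem is
that the resulting estimator of $(\gamma,\xi,\etab)$ is
asymptotically normal.

The textbook proof of such a statement expands the likelihood
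equation, solves for the estimation error, and applies Slutsky's
theorem. Under (\ref{model}) it meets two questions:
\begin{enumerate}
\item[(Q1)] How can one solve for the error, when the information
matrix of $(\Ab,\Bb)$ is singular and the estimated factors need not
converge?
\item[(Q2)] How can one remove a penalty that depends on the factors,
and not only on their product?
\end{enumerate}
One answer to (Q1) is to normalize the factors until they are
identifiable (Hung and Wang, 2013; Zhou, Li, and Zhu, 2013). Hung and
Jou instead place their theorem in the framework of Shapiro (1986)
for overparameterized models. (We quote from their arXiv version,
which refers for the proof to an appendix that it does not include.)
The closest proof known to us is that of Bura \emph{et al.} (2018)
for unpenalized reduced-rank GLMs. These authors construct a chart of
the rank-$r$ matrices, apply Theorem~5.23 of van der Vaart (1998) in
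the chart, map the result back, and check that the chart and the
factorization have the same tangent space. Xie (2021) develops other
coordinates, and Bastani (2024) treats symmetric matrices on a
Riemannian quotient manifold. Coordinates can be avoided by the
method of Chernoff (1954) and Geyer (1994). That method, however,
needs a root-$n$ rate, a tangent-cone approximation, and a limit
theorem for constrained maximizers. Moreover, (Q2) calls for a
further argument. Bura \emph{et al.}, for example, allow the average
log-likelihood to miss its maximum by $o_p(n^{-1})$, while the
penalty here is only $o_p(n^{-1/2})$.

Our aim is to show that the textbook proof works after all. Write
$\etab_0$ for the true matrix, $\hat\etab$ for its estimate, and
${}^+$ for the Moore--Penrose inverse. Since
$(\Ib_p-\etab_0\etab_0^+)\etab_0=\0$ and
$\hat\etab(\Ib_q-\hat\etab^+\hat\etab)=\0$, we have
\begin{equation}\label{key}
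(\Ib_p-\etab_0\etab_0^+)\,(\hat\etab-\etab_0)\,
(\Ib_q-\hat\etab^+\hat\etab)=\0.
\end{equation}
This identity has no remainder, and it supplies exactly the equations
that the singular likelihood equation lacks. Besides the law of large
numbers, the central limit theorem, and Slutsky's theorem, we then
need only the continuity of the Moore--Penrose inverse on matrices of
a fixed rank.

Section~\ref{sec.est} describes the estimator and states the theorem.
Section~\ref{sec.eq} derives the linear equation, and
Section~\ref{sec.con} concludes. The passage to the limit is in the
Appendix.

\section{The Low-rank Estimator of $\etab$}\label{sec.est}

\subsection{Model specification}

Put $k=1+m+pq$ and $X=(1,Z^T,\vec(\Mb)^T)^T\in\mathbb{R}^k$, and let
$(Y_i,X_i)$, $1\le i\le n$, be independent copies of $(Y,X)$. The
\emph{matrix part} of a vector in $\mathbb{R}^k$ is the $p\times q$
matrix whose vectorization is its last $pq$ entries. The norm
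$\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. For
$\theta=(\gamma,\xi^T,\vec(\Ab)^T,\vec(\Bb)^T)^T$, write
\[
\beta(\theta)=(\gamma,\xi^T,\vec(\Ab\Bb^T)^T)^T .
\]
The true value is $\beta_0=\beta(\theta_0)$, with matrix part
$\etab_0=\Ab_0\Bb_0^T$. Both models satisfy
\[
E(Y|X)=b'(\beta_0^TX),\qquad {\rm var}(Y|X)=\phi\, b''(\beta_0^TX),
\]
where $b(t)=t^2/2$ and $\phi=\sigma^2$ in the normal model, and
$b(t)=\ln(1+e^t)$ and $\phi=1$ in the logistic model.

We make explicit two standing conditions on the covariates:
\begin{enumerate}
\item[(C1)] $E\|X\|^2<\infty$.
\item[(C2)] If $\beta(\theta)^TX=\beta(\theta')^TX$ almost surely,
then $\beta(\theta)=\beta(\theta')$.
\end{enumerate}
Condition (C1) is the usual one that makes the information matrix
finite. Condition (C2) is the identifiability of the coefficients
that Hung and Jou require in their Section~2.1. It holds whenever
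$E[XX^T]$ is nonsingular, but we do not assume nonsingularity. It
cannot simply be dropped: if $\Mb=\0$ and the penalty below is
positive, then $\hat\etab=\0$.

\subsection{Estimation}

Up to a term free of $\theta$, the criterion of Hung and Jou is
\[
\frac1n\sum_{i=1}^n\big[Y_i\,\beta(\theta)^TX_i
-b\{\beta(\theta)^TX_i\}\big]-\frac\lambda2\|\Ab\|^2\|\Bb\|^2,
\]
where $\lambda\ge0$ may depend on the data. Dividing it by $\phi$
leaves the maximizers unchanged. With $\mu=\lambda/\phi$,
\[
L(\beta)=\frac1{n\phi}\sum_{i=1}^n\{Y_i\,\beta^TX_i-b(\beta^TX_i)\},
\qquad J(\theta)=\|\Ab\|^2\|\Bb\|^2,
\]
the estimator is therefore $\hat\beta=\beta(\hat\theta)$, where
\begin{equation}\label{criterion}
\hat\theta\in\argmax_\theta\Big\{L(\beta(\theta))-\frac\mu2J(\theta)\Big\}.
\end{equation}
Its matrix part is $\hat\etab=\hat\Ab\hat\Bb^T$. Any measurable
choice of maximizer is allowed. One exists with probability tending
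to one (Remark~\ref{rmk.exist}), and $\hat\theta$ may be defined
arbitrarily otherwise.

\subsection{Asymptotic property}

Let $\Deltab_0$ be the Jacobian matrix of $\beta(\theta)$ at
$\theta_0$, and put $s_r=1+m+(p+q-r)r$. The following is Theorem~2 of
Hung and Jou, together with the linear expansion that our proof
gives.

\begin{thm}\label{thm.main}
Suppose that model~(\ref{model}) holds with (C1)--(C2), that
$\rank(\Deltab_0)=s_r$, and that $\lambda=o_p(n^{-1/2})$. Then
\[
\sqrt n(\hat\beta-\beta_0)=\Sigmab_0\sqrt n\,\nabla L(\beta_0)+o_p(1)
\stackrel{d}{\to}N(0,\Sigmab_0),
\]
where $\Sigmab_0=\Deltab_0(\Deltab_0^T\Vb_0\Deltab_0)^+\Deltab_0^T$
and $\Vb_0=\phi^{-1}E[b''(\beta_0^TX)XX^T]$. That is,
\begin{itemize}
\item[(a)] $\Vb_0=\sigma^{-2}E[XX^T]$ in the normal model;
\item[(b)] $\Vb_0=E[e^{\beta_0^TX}(1+e^{\beta_0^TX})^{-2}XX^T]$ in
the logistic model.
\end{itemize}
\end{thm}

\section{Solving for the Estimation Error}\label{sec.eq}

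Everything in this section holds for each data set and each maximizer
in (\ref{criterion}). For $p\times q$ matrices $\etab$ and $\zetab$,
define the $k\times k$ orthogonal projection
\[
\Nb(\etab,\zetab)=\left[\begin{array}{cc}\0&\0\\
\0&(\Ib_q-\zetab^+\zetab)\otimes(\Ib_p-\etab\etab^+)\end{array}\right].
\]
It sets the first $1+m$ entries of a vector to zero, and replaces its
matrix part $\Db$ by $(\Ib_p-\etab\etab^+)\Db(\Ib_q-\zetab^+\zetab)$.
Identity (\ref{key}) thus reads
\begin{equation}\label{eq.rank}
\Nb(\etab_0,\hat\etab)(\hat\beta-\beta_0)=0.
\end{equation}

\subsection{The likelihood equation}

Put $\hat\Pib=\Ib_k-\Nb(\hat\etab,\hat\etab)$ and
$\rho=\hat\Pib\nabla L(\hat\beta)$, and let $\Gb$ be the matrix part
of $\nabla L(\hat\beta)$. The first-order conditions for
(\ref{criterion}) say that the first $1+m$ entries of
$\nabla L(\hat\beta)$ vanish, and that
\[
\Gb\hat\Bb=\mu\|\hat\Bb\|^2\hat\Ab,\qquad
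\hat\Ab^T\Gb=\mu\|\hat\Ab\|^2\hat\Bb^T.
\]
Multiplying by the other factor shows that $\Gb\hat\etab^T$ and
$\hat\etab^T\Gb$ have norm at most $\mu J(\hat\theta)$. The first
$1+m$ entries of $\rho$ are zero, and its matrix part is
\[
\hat\etab\hat\etab^+\Gb+(\Ib_p-\hat\etab\hat\etab^+)\Gb\hat\etab^+\hat\etab
=(\hat\etab^+)^T(\hat\etab^T\Gb)
+(\Ib_p-\hat\etab\hat\etab^+)(\Gb\hat\etab^T)(\hat\etab^+)^T .
\]
Hence $\|\rho\|\le2\mu J(\hat\theta)\|\hat\etab^+\|$. Next, let
$\Rb\in\mathbb{R}^{q\times r}$ have orthonormal columns whose span
contains the rows of $\hat\etab$. The factorization
$\hat\etab=(\hat\etab\Rb)\Rb^T$ gives the same likelihood as
$\hat\theta$ and has $J=r\|\hat\etab\|^2$. By optimality,
$\mu J(\hat\theta)\le\mu r\|\hat\etab\|^2$, which answers (Q2).

\subsection{The combined equation}

Write $S=\nabla L(\beta_0)$, $\Hb(\beta)=-\nabla^2L(\beta)$, and
$\bar\Hb=\int_0^1\Hb\{\beta_0+t(\hat\beta-\beta_0)\}\,dt$, so that
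\begin{equation}\label{eq.taylor}
\bar\Hb(\hat\beta-\beta_0)=S-\nabla L(\hat\beta).
\end{equation}
Multiplying (\ref{eq.taylor}) by $\hat\Pib$ and adding
(\ref{eq.rank}) proves the following lemma, which answers (Q1).

\begin{lem}\label{lem.linear}
Every maximizer in (\ref{criterion}) satisfies
\begin{equation}\label{eq.linear}
\big\{\hat\Pib\bar\Hb+\Nb(\etab_0,\hat\etab)\big\}(\hat\beta-\beta_0)
=\hat\Pib S-\rho,\qquad
\|\rho\|\le2r\mu\|\hat\etab\|^2\|\hat\etab^+\|.
\end{equation}
\end{lem}

The factors $(\hat\Ab,\hat\Bb)$ no longer appear. It remains to show
that the matrix in braces has an invertible limit, which is done in
the Appendix.

\begin{rmk}
The ingredients have a history. Joining the likelihood equations to
the constraints in one square system goes back to Aitchison and
Silvey (1958), who use Lagrange multipliers and linearize the
constraints. Identities such as (\ref{key}) are familiar in matrix
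perturbation theory; see Wedin (1973). In the Appendix, the use of
concavity follows Hjort and Pollard (2011), the restriction to rank
$2r$ is standard in matrix sensing (see Bastani, 2024), and
$\Kb^{-1}\Pib$ is the constrained inverse of Bott and Duffin (1953).
What we have not seen elsewhere is the use of (\ref{key}) as the
missing estimating equation.
\end{rmk}

\section{Conclusion}\label{sec.con}

The limit theorem of Hung and Jou can be proved in the same way as
that of an ordinary GLM, by solving one linear equation. Pairing the
true column space with the estimated row space makes the rank
constraint exactly linear in the error. Consistency then suffices,
and the root-$n$ rate comes out together with the limit. The argument
relies on (\ref{key}), which is particular to matrices, and we leave
open whether tensor-covariates admit an equally direct treatment.

\section*{Appendix: Proof of Theorem~\ref{thm.main}}

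We first record two standard facts about $L$. The score $S$ is the
average of the vectors $\phi^{-1}\{Y_i-b'(\beta_0^TX_i)\}X_i$, which
have mean zero and covariance $\Vb_0$. Hence
$\sqrt nS\stackrel{d}{\to}N(0,\Vb_0)$. Next,
$\Hb(\beta)=(n\phi)^{-1}\sum_ib''(\beta^TX_i)X_iX_i^T$, where $b''$
is $1$-Lipschitz with values in $(0,1]$. Thus $L$ is concave and,
with $\delta=n^{-1/4}$,
\begin{align*}
\epsilon_n&:=\sup_{\|v\|\le\delta}\|\Hb(\beta_0+v)-\Vb_0\|\\
&\le\|\Hb(\beta_0)-\Vb_0\|
+\frac1{n\phi}\sum_{i=1}^n\min\{1,\delta\|X_i\|\}\|X_i\|^2
\stackrel{p}{\to}0.
\end{align*}
The first term vanishes by the law of large numbers, and the mean of
the second tends to zero by (C1) and dominated convergence.

\medskip\noindent\textbf{Step 1: consistency.}
The differences $\beta(\theta)-\beta(\theta')$ form the closed cone
$\mathcal C$ of vectors whose matrix part has rank at most $2r$. By
(C2) and $b''>0$, we have $v^T\Vb_0v>0$ for nonzero $v\in\mathcal C$.
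By compactness, $v^T\Vb_0v\ge c\|v\|^2$ on $\mathcal C$ for some
$c>0$. For all $v\in\mathcal C$ with $\|v\|=\delta$, Taylor's theorem
gives
\[
L(\beta_0+v)-L(\beta_0)+\frac\mu2J(\theta_0)
\le\|S\|\delta-\frac{c-\epsilon_n}2\delta^2+\frac\mu2J(\theta_0)
=-\frac{c+o_p(1)}{2\sqrt n}.
\]
Hence, with probability tending to one,
$L(\beta_0+v)<L(\beta_0)-\frac\mu2J(\theta_0)$ for all such $v$. By
concavity along rays, the same then holds for all $v\in\mathcal C$
with $\|v\|\ge\delta$. On this event, every $\theta$ with
$\|\beta(\theta)-\beta_0\|\ge\delta$ has a smaller criterion value
than $\theta_0$, so that $\|\hat\beta-\beta_0\|<\delta$.

\medskip\noindent\textbf{Step 2: the limit of (\ref{eq.linear}).}
By Step~1, $\bar\Hb\stackrel{p}{\to}\Vb_0$ and
$\hat\etab\stackrel{p}{\to}\etab_0$. Since
$\rank(\hat\etab)\le r=\rank(\etab_0)$, the two ranks agree with
probability tending to one. The map $\etab\mapsto\etab^+$ is
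continuous on the matrices of rank $r$ (Stewart, 1969), so
$\hat\etab^+\stackrel{p}{\to}\etab_0^+$. Put
$\Pib=\Ib_k-\Nb(\etab_0,\etab_0)$. Then
\[
\hat\Pib\stackrel{p}{\to}\Pib,\qquad
\hat\Pib\bar\Hb+\Nb(\etab_0,\hat\etab)\stackrel{p}{\to}
\Kb:=\Pib\Vb_0+(\Ib_k-\Pib),\qquad
\sqrt n\rho\stackrel{p}{\to}0.
\]

\medskip\noindent\textbf{Step 3: solving.}
The column space of $\Deltab_0$ consists of the vectors whose matrix
part has the form $\Ub\Bb_0^T+\Ab_0\Wb^T$, and so it lies in
$\mathcal C$. The projection $\Pib$ fixes these vectors, because
$\Ab_0$ and $\Bb_0$ span the column and row spaces of $\etab_0$. It
also maps any matrix part $\Db$ to
$(\Ib_p-\etab_0\etab_0^+)\Db\etab_0^+\etab_0+\etab_0\etab_0^+\Db$,
which has that form. Thus $\Pib$ is the orthogonal projection onto
the column space of $\Deltab_0$.

If $\Kb v=0$, then the orthogonal vectors $\Pib\Vb_0v$ and
$(\Ib_k-\Pib)v$ both vanish. Hence $v=\Pib v\in\mathcal C$ and
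$v^T\Vb_0v=0$, so $v=0$ and $\Kb$ is invertible.

Since $\Vb_0$ is positive on $\mathcal C\setminus\{0\}$, the matrix
$\Omegab=\Deltab_0^T\Vb_0\Deltab_0$ has the same kernel as
$\Deltab_0$. Therefore
$\Deltab_0^T\Vb_0\Sigmab_0=\Omegab\Omegab^+\Deltab_0^T=\Deltab_0^T$,
that is, $\Pib\Vb_0\Sigmab_0=\Pib$. As $(\Ib_k-\Pib)\Sigmab_0=\0$, we
obtain $\Kb\Sigmab_0=\Pib$. Lemma~\ref{lem.linear} and Slutsky's
theorem now give
\[
\sqrt n(\hat\beta-\beta_0)=\Kb^{-1}\Pib\sqrt nS+o_p(1)
=\Sigmab_0\sqrt nS+o_p(1)\stackrel{d}{\to}N(0,\Sigmab_0\Vb_0\Sigmab_0).
\]
Finally,
$\Sigmab_0\Vb_0\Sigmab_0=\Deltab_0\Omegab^+\Omegab\Omegab^+\Deltab_0^T=\Sigmab_0$.
\qed

\begin{rmk}[Existence]\label{rmk.exist}
Let $\|\cdot\|_*$ be the sum of the singular values. The triangle and
Cauchy--Schwarz inequalities give the well-known bound
$\|\Ab\Bb^T\|_*\le\|\Ab\|\|\Bb\|$, with equality when the singular
value decomposition is split evenly between the factors. Solving
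(\ref{criterion}) thus amounts to maximizing the continuous function
$L(\beta)-\frac\mu2\|\etab\|_*^2$ over the closed set
$\{\beta:\rank(\etab)\le r\}$. On the event in Step~1 the search can
be confined to $\|\beta-\beta_0\|\le\delta$, so the maximum is
attained.
\end{rmk}

\begin{rmk}[The rank hypotheses]
We used $\rank(\etab_0)=r$, which is part of model~(\ref{model}). The
theorem remains true if only $\rank(\Deltab_0)=s_r$ is assumed.
Indeed, $s_r=k-(p-r)(q-r)$ and
\[
\rank(\Deltab_0)=k-\{p-\rank(\Ab_0)\}\{q-\rank(\Bb_0)\},
\]
so the two hypotheses are equivalent when $r<\min\{p,q\}$. When
$r=\min\{p,q\}$, Step~1 is unchanged, $\mathcal C=\mathbb{R}^k$, and
$\Sigmab_0=\Vb_0^{-1}$. By Remark~\ref{rmk.exist}, $\hat\beta$ then
maximizes $L(\beta)-\frac\mu2\|\etab\|_*^2$ over all of
$\mathbb{R}^k$. As $\|\etab\|_*^2$ is locally Lipschitz,
$\nabla L(\hat\beta)=o_p(n^{-1/2})$, and (\ref{eq.taylor}) gives the
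conclusion directly.
\end{rmk}

\begin{center}
{\large REFERENCES}
\end{center}
\begin{description}
\item
Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation
of parameters subject to restraints. \emph{Annals of Mathematical
Statistics} 29, 813-828.

\item
Bastani, O. (2024). Asymptotic normality of generalized low-rank
matrix sensing via Riemannian geometry. arXiv:2407.10238.

\item
Bott, R. and Duffin, R. J. (1953). On the algebra of networks.
\emph{Transactions of the American Mathematical Society} 74, 99-109.

\item
Bura, E., Duarte, S., Forzani, L., Smucler, E., and Sued, M. (2018).
Asymptotic theory for maximum likelihood estimates in reduced-rank
multivariate generalized linear models. \emph{Statistics} 52,
1005-1024. arXiv:1710.04349.

\item
Chernoff, H. (1954). On the distribution of the likelihood ratio.
\emph{Annals of Mathematical Statistics} 25, 573-578.

\item
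Geyer, C. J. (1994). On the asymptotics of constrained
$M$-estimation. \emph{Annals of Statistics} 22, 1993-2010.

\item
Hjort, N. L. and Pollard, D. (2011). Asymptotics for minimisers of
convex processes. arXiv:1107.3806.

\item
Hung, H. and Jou, Z.-Y. (2019). A low rank-based estimation-testing
procedure for matrix-covariate regression. \emph{Statistica Sinica}
29, 1025-1046. Numbering follows arXiv:1607.02957 (2016).

\item
Hung, H. and Wang, C. C. (2013). Matrix variate logistic regression
model with application to EEG data. \emph{Biostatistics} 14, 189-202.

\item
Shapiro, A. (1986). Asymptotic theory of overparameterized structural
models. \emph{Journal of the American Statistical Association} 81,
142-149.

\item
Stewart, G. W. (1969). On the continuity of the generalized inverse.
\emph{SIAM Journal on Applied Mathematics} 17, 33-45.

\item
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge
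University Press.

\item
Wedin, P.-\AA. (1973). Perturbation theory for pseudo-inverses.
\emph{BIT} 13, 217-232.

\item
Xie, F. (2021). Euclidean representation of low-rank matrices and its
statistical applications. arXiv:2103.04220.

\item
Zhou, H., Li, L., and Zhu, H. (2013). Tensor regression with
applications in neuroimaging data analysis. \emph{Journal of the
American Statistical Association} 108, 540-552.
\end{description}

\end{document}
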